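# The smallest detectable cell effect under absorbing onset with bounded outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an absorbing onset design, each of $N$ units starts treatment at a randomly chosen one of $K$ consecutive periods and never stops. Chen (2026) gave valid randomization tests of bounded and quantile nulls on the unit-period effects, with a power theory for bounded nulls under noise-like baselines. We determine how small an effect can be detected when the outcomes are only known to lie in $[0,1]$. Consider the null that at most $qNK$ cells have positive effects, against an effect of at least $\Delta$ in every cell. At a fixed level and power, the smallest detectable $\Delta$ has the order
$$
q+\frac{1}{\sqrt{NL}\,\log K},\qquad L=\min\Big\{\log K,\ \log\Big(e+\frac{1}{q\sqrt N\log K}\Big)\Big\},
$$
provided that $K\ge3$, $N\log K$ is large enough and this rate is small enough. For the bounded null, the rate is $N^{-1/2}(\log K)^{-3/2}$. The lower bound covers every test, every onset distribution and every series length. Under balanced designs, which include independent uniform and permuted onsets, Chen's tests attain it with a new effect-increasing statistic. Linear statistics lose a factor of order at least $\sqrt{\log K}$ for the bounded null, and within-unit ranks have no worst-case power. A closed-form version of the test attains the same rate while allowing both duration dependence and anticipation.

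## 1 Introduction

Multiple-baseline experiments and stepped-wedge trials randomize one thing per unit, the period at which its treatment starts. All untreated observations of a unit thus precede all its treated ones, and a change in the untreated series competes with the treatment as an explanation of the data. Randomization protects the level of a test against such changes. How far it protects the power is a separate question.

Chen (2026) developed inference for two composite hypotheses on the effects in the unit-period cells of these designs. A bounded null says that no effect exceeds a threshold, and a quantile null says that at most $m$ effects do. The tests are valid for any effect-increasing statistic, that is, any statistic that is nondecreasing in treated outcomes and nonincreasing in untreated ones. They extend the single-period theory of Caughey et al. (2023); see also Su and Li (2024) and Du and Li (2026).

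The accompanying power theory concerns the mean contrast and the Wilcoxon rank sum. It requires each baseline to behave like noise around a constant level, and it does not cover quantile nulls. Chen and Liang (2026) allow arbitrary bounded baselines when estimating average effects, with asymptotic guarantees as the number of independently randomized units or studies grows. Neither paper determines what the best test and design can achieve when the baseline may trend, shift or oscillate.

We answer this question, up to constants, for outcomes with a known range, such as the percentages recorded in single-case research. There are three findings.

First, no valid test under any onset distribution has worst-case power above $\alpha+320\Delta/r$, where $r$ is the rate in the abstract. Both families of statistics in Chen (2026) fall short of this limit.

Second, under balanced designs the limit is attained within Chen's framework. We construct an effect-increasing statistic from exponentially weighted sums at many bandwidths. The main step is a second-moment inequality for this statistic that holds for every outcome sequence.

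Third, the same rate is attained by a closed-form $p$-value that remains valid when a cell's outcome depends on the onset itself and not just on its current status. Chen's treatment-duration irrelevance assumption therefore improves the detectable effect by at most a constant factor in this setting.

The exponent $3/2$ has a precedent in private continual counting (Bairaktari et al., 2026; Harrison and Leeman, 2026), and our least favorable baselines are built from the tree noise of that literature. Remark 1 describes the connection.

Section 2 fixes the notation. Section 3 states the lower bounds, and Section 4 gives the statistic that attains them. Section 5 draws consequences for planning, and Section 6 lists limitations. All proofs are in the Supplement, which follows the references.

## 2 Framework

### 2.1 Onsets and designs

There are $N\ge1$ units, each observed for $T$ periods, of which $K\ge3$ consecutive ones are admissible onsets. We number the periods so that these form $\mathcal S=\{1,\dots,K\}$. A *design* is a distribution of the onset vector $\mathbf S=(S_1,\dots,S_N)$ on $\mathcal S^N$ that does not depend on the outcomes.

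Under onset $s$, cell $(i,t)$ has status $W_t(s)=\mathbb 1(t\ge s)$, and $\mathbf W(\mathbf s)$ is the status matrix under an onset vector $\mathbf s$. Only the cells with $1\le t\le K-1$ can take both statuses, and we call them *flippable*. Logarithms are natural unless a base is shown.

The lower bounds allow any design. The upper bound uses the following condition.

**Assumption 1 (Balanced design).** Each $S_i$ is uniform on $\mathcal S$, and $\operatorname{Var}\{\sum_i f_i(S_i)\}\le2\sum_i\operatorname{Var}\{f_i(S_i)\}$ for all functions $f_1,\dots,f_N$.

**Example 1 (Balanced designs).** Take $N$ distributions on $\mathcal S$ whose average is uniform. Match them to the units by a uniform random permutation, and then draw the onsets independently. Section S1 shows that Assumption 1 holds. The special cases include:

- (a) independent uniform onsets;
- (b) stepped-wedge designs with $N/K$ units per sequence, which for $N=K$ are the permuted onsets of Wampold and Worsham (1986);
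- (c) the staggered windows of Koehler and Levin (1998), when $N$ windows of equal size partition $\mathcal S$.

### 2.2 Tables and hypotheses

A *table* lists fixed potential outcomes $Y_{it}(s)$ for $s\in\mathcal S$. The observed matrix $\mathbf Y$ has entries $Y_{it}(S_i)$.

**Assumption 2 (Treatment-duration irrelevance).** $Y_{it}(s)$ depends on $s$ only through $W_t(s)$.

This is Assumption 1 of Chen (2026), and it combines the no-anticipation and invariance-to-history conditions of Athey and Imbens (2022). It gives each cell two potential outcomes and an effect $\tau_{it}=Y^{(1)}_{it}-Y^{(0)}_{it}$.

Fix an integer $0\le m<NK$ and a number $0<\Delta\le1$. The lower bounds use two narrow classes. Their tables satisfy Assumption 2 and have all potential outcomes in $[0,1]$.

- $\mathcal H_m$: at most $m$ cells have $\tau_{it}>0$.
- $\mathcal G_\Delta$: every cell has $\tau_{it}=\Delta$.

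Thus $\mathcal H_0$ is the bounded null, and $\mathcal H_m$ is the quantile null $\tau_{(NT-m)}\le0$. Another threshold is handled by subtracting it from the treated outcomes, in which case the range condition refers to the adjusted outcomes.

The upper bound uses two wider classes, which do not impose Assumption 2.

- $\mathcal H_m^*$: the outcomes are real numbers, and all but at most $m$ cells satisfy $Y_{it}(s)\le Y_{it}(s')$ whenever $s\le t<s'$.
- $\mathcal G_\Delta^*$: the outcomes lie in $[0,1]$, and $Y_{it}(s)\ge Y_{it}(s')+\Delta$ whenever $s\le t<s'$.

A *test* is a measurable function $\phi(\mathbf S,\mathbf Y)\in[0,1]$. It has level $\alpha\in(0,1)$ on a class if $\mathbb E\phi\le\alpha$ at every table in the class, the expectation being over the design.

### 2.3 Randomization $p$-values

A statistic $\psi(\mathbf s,\mathbf y)$ is *effect-increasing* if it is nondecreasing in each entry of $\mathbf y$ that is treated under $\mathbf s$ and nonincreasing in each other entry.

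For a set $\mathcal A$ of cells, form $\mathbf Y^{\mathcal A}(\mathbf s')$ from $\mathbf Y$ by changing those cells of $\mathcal A$ whose status differs between $\mathbf S$ and $\mathbf s'$. They become $+\infty$ if treated under $\mathbf s'$ and $-\infty$ otherwise. With $\mathbf s'$ a fresh draw from the design, put
$$
p_m=\max_{|\mathcal A|=m}\ \mathbb P_{\mathbf s'}\big[\psi\{\mathbf s',\mathbf Y^{\mathcal A}(\mathbf s')\}\ge\psi(\mathbf S,\mathbf Y)\big].\tag{1}
$$
Theorems 1 and 2 of Chen (2026) show that rejecting when $p_m\le\alpha$ has level $\alpha$ on $\mathcal H_m$, for every design and every effect-increasing $\psi$.

## 3 Lower bounds

### 3.1 All tests and designs

Write $q=m/(NK)$ and
$$
L=\min\Big\{\log K,\ \log\Big(e+\frac1{q\sqrt N\log K}\Big)\Big\},\qquad r=q+\frac1{\sqrt{NL}\,\log K},\tag{2}
$$
with $L=\log K$ when $q=0$. Then $1\le L\le\log K$ and $r\le2$.

**Theorem 1 (Lower bound, all tests).** *For every $N\ge1$, $K\ge3$ and $T$, every design, and every test $\phi$ of level $\alpha$ on $\mathcal H_m$,*
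$$
\inf_{\mathcal G_\Delta}\mathbb E\phi\ \le\ \alpha+320\,\Delta/r .
$$

Section S2.2 gives the proof. The baseline is Gaussian, with standard deviation $\sigma$ and with its variance spread evenly over about $\log K$ time scales. Such a baseline hides a step of height about $\sigma/(\sqrt N\log K)$ wherever the onsets fall.

For the bounded null, the whole series must stay in the outcome range, which forces $\sigma$ down to order $(\log K)^{-1/2}$. A quantile null permits a larger $\sigma$, because the series can be truncated and the resulting discrepancy assigned to the $m$ unrestricted cells. A coupling reduces the number of cells needed for this by a further factor of order $\Delta$. That factor produces both the term $q$ and the argument of the logarithm in (2).

### 3.2 Rank and linear statistics

**Proposition 1 (Lower bounds, rank and linear statistics).** *Fix any design.*

*(a) Suppose that a test of level $\alpha$ on $\mathcal H_0$ depends on $\mathbf Y$ only through the within-unit ranks. Then $\inf_{\mathcal G_\Delta}\mathbb E\phi\le\alpha$ for every $\Delta<1$.*

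*(b) For every $\gamma\in(0,1)$ there is $c_\gamma>0$, depending only on $\gamma$, with the following property. If $\psi(\mathbf s,\cdot)$ is affine for every $\mathbf s$ and $\Delta\le c_\gamma/(\sqrt N\log K)$, then $\inf_{\mathcal G_\Delta}\mathbb P(p_0\le\alpha)\le\alpha+\gamma$.*

The proof is given in Section S2.3. Part (a) uses a strictly increasing baseline, which Chen and Liang (2026) also note makes nonoverlap measures uninformative. Part (b) allows weights of either sign that depend on the entire onset vector. It covers the mean contrast, every linear statistic of Chen (2026), and linear comparisons across units. For the bounded null, all of these miss $r$ by a factor of order at least $\sqrt{\log K}$.

## 4 A rate-optimal effect-increasing statistic

### 4.1 The statistic

Let $h_j=4^j$, $j=0,\dots,n-1$, be the powers of $4$ that do not exceed $K^{1/4}$. Their number satisfies
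$$
(\log K)/6\le n\le1+(\log K)/5.
$$
For a row $y$, let $\bar y_t$ be $y_t$ truncated to $[0,1]$.

**Definition 1 (Tilted multiscale statistic).** For $1\le\beta\le\log K$ and $1\le s\le K-1$, put
$$
v_j(s;y)=\log\Big\{\frac1{2h_j}\sum_{t=1}^{K-1}\exp\Big(\beta\bar y_t-\frac{|t-s|}{h_j}\Big)\Big\},
$$
and set $v_j(0;y)=v_j(K;y)=0$. Define
$$
\Psi(s;y)=\sum_{j=0}^{n-1}h_j\{v_j(s;y)-v_j(s-1;y)\},\qquad \psi_\beta(\mathbf s,\mathbf y)=\sum_{i=1}^N\Psi(s_i;y_i).
$$

The function $v_j$ is a smoothed local maximum of the series, and $\Psi$ adds up its rescaled slopes at the onset.

**Proposition 2 (Properties of the statistic).** *The statistic $\psi_\beta$ is effect-increasing. For every row $y$,*
$$
\sum_{s=1}^K\Psi(s;y)=0,\qquad \frac1K\sum_{s=1}^K\Psi(s;y)^2\le450\,\beta.\tag{3}
$$
*For every set $A$ of periods,*
$$
\sum_{s=1}^K\ \sup_{y':\,y'=y\text{ off }A}|\Psi(s;y')-\Psi(s;y)|\le17e^\beta n|A|.\tag{4}
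$$

Sections S3.1 and S3.2 contain the proof. The choice of the two-sided exponential kernel matters. With it, each rescaled slope at an interior onset is bounded by one, is monotone in the required directions, and is an exact difference in $s$.

The log-weights $\beta\bar y_t$ range over an interval of length $\beta$, yet the second moment in (3) is of order $\beta$, not $\beta^2$. A small step $\Delta$ typically moves $\Psi$ by order $n\beta\Delta$. The ratio of signal to noise is therefore of order $n\sqrt\beta\,\Delta$ per unit. A large $\beta$ improves this ratio, while (4) shows its cost in sensitivity to unrestricted cells.

### 4.2 A closed-form $p$-value

For $x>0$, let
$$
Q(x)=\frac{3600N\beta}{x^2}+\frac{34e^\beta Nnq}{x}.
$$
Put $\widehat p_m=\min[1,Q\{\psi_\beta(\mathbf S,\mathbf Y)\}]$ if the observed statistic is positive, and $\widehat p_m=1$ otherwise.

**Theorem 2 (Validity with onset-dependent outcomes).** *Let Assumption 1 hold, and compute (1) with $\psi_\beta$. Then $p_m\le\widehat p_m$ for every data set. Moreover, $\mathbb P(\widehat p_m\le\alpha)\le\alpha$ at every table in $\mathcal H_m^*$.*

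Section S3.3 proves the theorem. The $p$-value $\widehat p_m$ needs no search over cell sets and no imputation, because (3) and (4) hold for every row. By contrast, Chen (2026, Remark 1) reports that the worst-case $p$-value of the mean contrast equals one as soon as either half of Assumption 2 is dropped.

### 4.3 Power

**Theorem 3 (Upper bound).** *For $\alpha,\gamma\in(0,1)$ there is a constant $C=C(\alpha,\gamma)$ with the following property. Let Assumption 1 hold, let $K\ge3$, and take $\beta=\max(1,\gamma L/2000)$. If $N\log K\ge C$ and $Cr\le\Delta\le1$, then*
$$
\mathbb P(p_m\le\widehat p_m\le\alpha)\ge1-\gamma
$$
*at every table in $\mathcal G^*_\Delta$.*

The proof occupies Section S3.4. By Theorem 1, worst-case power $1-\gamma$ requires $\Delta\ge(1-\alpha-\gamma)r/320$. Hence the smallest detectable effect has order $r$ whenever $\alpha+\gamma<1$, $N\log K\ge C$ and $Cr\le1$. Since $\mathcal H_m\subseteq\mathcal H_m^*$ and $\mathcal G_\Delta\subseteq\mathcal G_\Delta^*$, the order is the same with and without Assumption 2.

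The rate has three regimes. Put $z=q\sqrt N\log K$ and fix $\epsilon\in(0,1)$. The orders below hold up to constants depending on $\epsilon$.

| Size of the null | Order of $r$ |
|---|---|
| $z\le K^{-\epsilon}$, including the bounded null | $N^{-1/2}(\log K)^{-3/2}$ |
| $K^{-\epsilon}<z<1$ | $N^{-1/2}(\log K)^{-1}\{\log(e+1/z)\}^{-1/2}$ |
| $z\ge1$ | $q$ |

**Remark 1 (Relation to continual counting and selective prediction).** Under a constant effect, an observed row is a step plus a bounded sequence. Private continual counting asks how much noise is needed to hide such a step. The binary tree mechanism of Dwork et al. (2010) and Chan et al. (2011), run with Gaussian noise, has maximum error of order $(\log K)^{3/2}$ step heights. Bairaktari et al. (2026) proved this order optimal, and Harrison and Leeman (2026) extended the result to other privacy regimes and error measures. The exponent $3/2$ for hiding a step is due to that literature, and the Gaussian field in Section S2.1 is the noise of that mechanism.

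Those optimality proofs telescope a potential across scales. So does the prediction method of Drucker (2013), shown to be optimal by Qiao and Valiant (2019), and so does the first step of Section S3.2.

The privacy arguments distinguish specified inputs, which corresponds here to sharp hypotheses. Our nulls allow arbitrary negative effects, $m$ unrestricted cells and, in $\mathcal H_m^*$, dependence on the onset. The additional ingredients are the monotone statistic with its inequality (3), the joint dependence on $N$ and $q$, and the barrier for linear randomization tests.

## 5 Planning an experiment

The following rules concern a guarantee over all bounded baselines, under the conditions of Theorem 3.

*Window length.* For the bounded null, $\log K$ must be at least of order $(N\Delta^2)^{-1/3}$, and this order suffices. A linear statistic needs order $(N\Delta^2)^{-1/2}$. Under Chen's noise conditions and with $N$ fixed, $K$ itself scales as $\Delta^{-2}$ up to logarithms. Those conditions therefore buy an exponential reduction in the window, which no choice of test can recover without restricting the baseline.

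*Units and periods.* For the bounded null, doubling $N$ changes $r$ as much as replacing $K$ by $K^{2^{1/3}}$. Periods outside the window do not change the rate.

*Number of affected cells.* For fixed $\epsilon\in(0,1)$, showing that more than $\sqrt N K^{1-\epsilon}$ cells have positive effects requires an effect of the same order as showing that one cell does. Showing it for a share $q$ requires an effect of order at least $q$, however large the experiment is.

*Choice of design.* Every balanced design is optimal up to a constant. This includes permuted onsets, which fall outside the power upper bounds of Chen (2026). With $N=K$, they detect effects of order $(N\log^3N)^{-1/2}$ against the bounded null.

## 6 Discussion

With bounded outcomes, a randomized onset separates a fixed positive effect from every baseline once the window is wide enough, even for one unit. Theorems 1 and 3 give the order of the smallest such effect for bounded and quantile nulls. They also show that restricting attention to effect-increasing statistics costs at most a constant.

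The results have several limits. The level and power are fixed, so we do not determine how the rate changes as $\alpha\to0$. The constants are large, and we make no claim that $\psi_\beta$ outperforms simpler statistics at the window lengths of current single-case studies. The statistic uses the outcome range, and its tuning depends on $q$. Whether one choice can serve all quantiles simultaneously remains open.

# Supplement

## S1 Balanced designs

Let $\nu_1,\dots,\nu_N$ be the distributions in Example 1. Each $S_i$ has their average as its law, so it is uniform. The variance condition is trivial for $N=1$.

For $N\ge2$, center each $f_i$ and put $a_{ik}=\sum_s\nu_k(s)f_i(s)$, so that $\sum_ka_{ik}=0$. For $i\ne i'$,
$$
\operatorname{Cov}\{f_i(S_i),f_{i'}(S_{i'})\}=\frac{\sum_{k\ne k'}a_{ik}a_{i'k'}}{N(N-1)}=-\frac{\sum_ka_{ik}a_{i'k}}{N(N-1)}.
$$
The sum over $i\ne i'$ equals $\sum_k\{\sum_ia_{ik}^2-(\sum_ia_{ik})^2\}/\{N(N-1)\}$. Jensen's inequality gives $N^{-1}\sum_ka_{ik}^2\le\operatorname{Var}f_i(S_i)$. The sum of the covariances is therefore at most $(N-1)^{-1}\sum_i\operatorname{Var}f_i(S_i)$. $\square$

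## S2 Proofs for Section 3

### S2.1 A multiscale Gaussian baseline

Let $d=\lceil\log_2K\rceil+1$, so that $\log(2K)\le d\le4\log K$. The dyadic intervals of $\{1,\dots,2^{d-1}\}$ form $d$ nested partitions. Attach an independent standard normal variable $\xi_I$ to each interval $I$. For $\sigma>0$, put
$$
X_t=\frac\sigma{\sqrt d}\sum_{I\ni t}\xi_I,\qquad1\le t\le K-1.
$$
Each $X_t$ has variance $\sigma^2$. The covariance matrix $\Sigma$ is nonsingular because the singletons are among the intervals.

Let $W(s)\in\{0,1\}^{K-1}$ be the status vector under onset $s$. The set $\{s,\dots,2^{d-1}\}$ is a disjoint union of at most $d$ dyadic intervals. For $a\in\mathbb R^{K-1}$, extended by zeros, the Cauchy–Schwarz inequality gives
$$
\langle a,W(s)\rangle^2\le d\sum_I\Big(\sum_{t\in I}a_t\Big)^2=\frac{d^2}{\sigma^2}\,a^\top\Sigma a.\tag{S1}
$$
Equivalently, $W(s)^\top\Sigma^{-1}W(s)\le d^2/\sigma^2$.

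Let $H$ denote the $L^2$ distance between the square roots of two densities. It bounds their total variation distance, and $H^2$ is subadditive over products. For $N(0,\Sigma)$ and $N(v,\Sigma)$,
$$
H^2=2-2\exp(-v^\top\Sigma^{-1}v/8)\le v^\top\Sigma^{-1}v/4.
$$
Consequently,
$$
H\{N(0,\Sigma),\,N(\pm\Delta W(s),\Sigma)\}\le\frac{\Delta d}{2\sigma}.\tag{S2}
$$

All random tables below are independent of $\mathbf S$, satisfy Assumption 2, and are described only on the flippable cells. At any other cell, the observable potential outcome is $1/2$. The unobservable one is chosen to make the effect $0$ in a null table and $\Delta\le1/8$ in an alternative table. These cells carry no information, whatever $T$ is.

### S2.2 Proof of Theorem 1

Since $r\le2$, the claim is trivial for $\Delta>1/8$. Assume $\Delta\le1/8$, and write $\pi=\inf_{\mathcal G_\Delta}\mathbb E\phi$.

Suppose that one random table lies in $\mathcal H_m$ with probability at least $1-\varepsilon_0$ and another always lies in $\mathcal G_\Delta$. Suppose also that, under every onset vector, the laws of their observed matrices are within total variation $\varepsilon_1$. Averaging $\phi$ over the tables and the design then gives $\pi\le\alpha+\varepsilon_0+\varepsilon_1$. We apply this to two constructions.

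*Step 1: no unrestricted cells.* Take $\sigma=1/(8\sqrt{2d})$. Then
$$
\mathbb E\|X\|_\infty\le\sigma\sqrt{2\log(2K)}\le1/8.
$$
Let $\varphi_0$ be the density of $X$, and put
$$
\chi(x)=(1-4\|x\|_\infty)_+,\qquad Z=\mathbb E\chi(X)^2,\qquad\varphi=\chi^2\varphi_0/Z.
$$
We have $Z\ge\{\mathbb E\chi(X)\}^2\ge1/4$.

Draw the baseline rows independently, each as $1/2$ plus a vector with density $\varphi$. Their entries lie in $[1/4,3/4]$. Give every cell the effect $0$ in the null table and $\Delta$ in the alternative table.

The function $\chi$ takes values in $[0,1]$ and changes by at most $4\Delta$ under a shift by $\Delta W(s)$. By the triangle inequality and (S2),
$$
H\{\varphi,\varphi(\cdot-\Delta W(s))\}\le Z^{-1/2}\Big(4\Delta+\frac{\Delta d}{2\sigma}\Big)\le20\Delta d^{3/2}.
$$
The null table lies in $\mathcal H_0\subseteq\mathcal H_m$, so
$$
\pi\le\alpha+20\Delta\sqrt{Nd^3}.\tag{S3}
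$$

*Step 2: using the unrestricted cells.* Let $m\ge1$ and let $\sigma>0$ be arbitrary. Write $[x]$ for $x$ truncated to $[-1/4,1/4]$. Let the rows of $\mathbf X$ be independent copies of $X$. Let the $U_{it}$ be uniform on $[0,1/4)$, independent of each other and of $\mathbf X$.

Both tables have the baseline
$$
Y^{(0)}_{it}=\tfrac14+[X_{it}]+U_{it}\in[0,3/4].
$$
The alternative table has effect $\Delta$ everywhere. The null table has
$$
\tau_{it}=\tfrac14\,\mathbb 1(U_{it}<\eta_{it}),\qquad \eta_{it}=[X_{it}-\Delta]+\Delta-[X_{it}]\in[0,\Delta].
$$
All potential outcomes lie in $[0,1]$.

Given $\mathbf X$, the variable $U'_{it}=U_{it}-\eta_{it}+\tau_{it}$ is a cyclic shift of $U_{it}$, so it is again uniform on $[0,1/4)$. This is the type of coupling that underlies the bounds of Makarov (1982).

Fix an onset vector and abbreviate its statuses by $W_{it}$. The observed entries are
$$
\begin{aligned}
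\text{null:}&\quad\tfrac14+[X_{it}-\Delta W_{it}]+\Delta W_{it}+U^*_{it},\\
\text{alternative:}&\quad\tfrac14+[X_{it}]+\Delta W_{it}+U_{it},
\end{aligned}
$$
where $U^*_{it}$ is $U'_{it}$ at treated cells and $U_{it}$ at untreated cells. Given $\mathbf X$, the $U^*_{it}$ are independent and uniform. The two observed matrices thus arise by applying the same random map to $\mathbf X-\Delta\mathbf W$ and to $\mathbf X$. By (S2), we may take $\varepsilon_1=\Delta d\sqrt N/(2\sigma)$.

If $|X_{it}|\le1/8$, then $\eta_{it}=0$. In the null table, therefore,
$$
\mathbb P(\tau_{it}>0)=4\,\mathbb E\eta_{it}\le4\Delta\,\mathbb P(|X_{it}|>1/8)\le8\Delta e^{-1/(128\sigma^2)}.
$$
Applying Markov's inequality to the number of positive effects yields
$$
\pi\le\alpha+\frac{\Delta d\sqrt N}{2\sigma}+\frac{8\Delta}q\,e^{-1/(128\sigma^2)}\qquad\text{for every }\sigma>0.\tag{S4}
$$

*Step 3: combining the bounds.* Put $r_0=1/(\sqrt{NL}\log K)$, so that $r=q+r_0$. There are three cases.

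If $q\ge r_0$, let $\sigma\to\infty$ in (S4). This gives $\pi-\alpha\le8\Delta/q\le16\Delta/r$.

If $q<r_0$ and $L=\log K$, then (S3) and $d\le4\log K$ give $\pi-\alpha\le160\Delta/r_0\le320\Delta/r$.

If $q<r_0$ and $L<\log K$, then $q>0$ and $e^{-L}\le q\sqrt N\log K\le q/r_0$. Taking $\sigma=(128L)^{-1/2}$ in (S4) gives
$$
\pi-\alpha\le(2\sqrt{128}+8)\Delta/r_0\le62\Delta/r.\qquad\square
$$

### S2.3 Proof of Proposition 1

(a) Give each unit a baseline that increases strictly over all $T$ periods and lies in $[0,1-\Delta]$. Under every onset, the ranks with constant effect $\Delta$ equal the ranks with no effect. The two tables therefore have the same rejection probability.

(b) Put $\varepsilon=\gamma^2/12$. Choose $\sigma\le1$, depending only on $\gamma$, such that $\mathbb P(|X_t|>1/4)\le\varepsilon^3$. Set $c_\gamma=\varepsilon\sigma/4$. Then $\Delta\le1/8$ and $\Delta d\sqrt N/\sigma\le\varepsilon$.

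We first control the truncation error $R(x)=x-[x]$. This function is odd, so $R(X_t)$ has mean zero. Let $F(\rho)=\mathbb E\{R(\sigma Z_1)R(\sigma Z_2)\}$ for jointly standard normal $Z_1,Z_2$ with correlation $\rho$. Then $F(0)=0$, and Gaussian integration by parts gives
$$
F'(\rho)=\sigma^2\,\mathbb E\{R'(\sigma Z_1)R'(\sigma Z_2)\}\in[0,\sigma^2\varepsilon^3].
$$
Let $M_k$ be the positive semidefinite matrix whose entries indicate that two periods share an interval of the $k$th coarsest partition. Then $\Sigma=(\sigma^2/d)\sum_kM_k$, and
$$
\operatorname{Cov}\{R(X)\}=\sum_{k=1}^d\Big\{F\Big(\frac kd\Big)-F\Big(\frac{k-1}d\Big)\Big\}M_k\preceq\varepsilon^3\Sigma.\tag{S5}
$$

Use the random table in $\mathcal G_\Delta$ with baseline $1/2+[\mathbf X]$. Let $p_0$ be computed from its observed matrix $\mathbf Y$, and let $p_0'$ be computed from $\mathbf Y'=1/2+\mathbf X$. Since $\mathbf Y'$ is independent of $\mathbf S$, we have $\mathbb P(p_0'\le x)\le x$ for all $x\ge0$.

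Condition on $\mathbf S=\mathbf s$ and on $\mathbf s'$. On the matrices in question,
$$
D(\mathbf y)=\psi(\mathbf s',\mathbf y)-\psi(\mathbf s,\mathbf y)
$$
is a constant plus $\langle\mathbf a,\mathbf y\rangle$, where $\mathbf a$ is supported on the flippable cells. If $\mathbf a=0$, then $D(\mathbf Y)=D(\mathbf Y')$. Otherwise $D(\mathbf Y')$ is normal with some variance $v^2>0$, and
$$
D(\mathbf Y)-D(\mathbf Y')=\Delta\langle\mathbf a,\mathbf W(\mathbf s)\rangle-\langle\mathbf a,R(\mathbf X)\rangle .
$$
By (S1) and the Cauchy–Schwarz inequality over units, the first term is at most $\varepsilon v$ in absolute value. By (S5) and Chebyshev's inequality, the second exceeds $\varepsilon v$ in absolute value with probability at most $\varepsilon$. Also, $\mathbb P\{|D(\mathbf Y')|\le2\varepsilon v\}\le2\varepsilon$.

The indicators of $D(\mathbf Y)\ge0$ and $D(\mathbf Y')\ge0$ thus differ with probability at most $3\varepsilon$. It follows that $\mathbb E|p_0-p_0'|\le3\varepsilon$, and
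$$
\mathbb P(p_0\le\alpha)\le\mathbb P(p_0'\le\alpha+\gamma/2)+6\varepsilon/\gamma\le\alpha+\gamma.
$$
The left side is an average of rejection probabilities over tables in $\mathcal G_\Delta$. $\square$

## S3 Proofs for Section 4

### S3.1 Monotonicity and sensitivity

Fix a row $y$ and put $f_t=e^{\beta\bar y_t}\in[1,e^\beta]$. For real $x\in[0,K]$, define
$$
u_j(x)=\frac1{2h_j}\sum_{t=1}^{K-1}f_t\,e^{-|x-t|/h_j}.
$$
For noninteger $x$, let $u_j^+(x)$ and $u_j^-(x)$ be the parts of this sum with $t>x$ and $t<x$. Then
$$
J_j(x):=h_j\frac{u_j'(x)}{u_j(x)}=\frac{u_j^+(x)-u_j^-(x)}{u_j^+(x)+u_j^-(x)}\in[-1,1].\tag{S6}
$$
Definition 1 becomes
$$
\Psi(s;y)=\begin{cases}\sum_jh_j\log u_j(1),&s=1,\\[2pt] \int_{s-1}^s\sum_jJ_j(x)\,dx,&2\le s\le K-1,\\[2pt] -\sum_jh_j\log u_j(K-1),&s=K.\end{cases}\tag{S7}
$$

For $x\in(s-1,s)$, the sum $u_j^+$ contains exactly the flippable cells treated under $s$, and $u_j^-$ contains the others. The ratio in (S6) is nondecreasing in $u_j^+$ and nonincreasing in $u_j^-$. Every flippable cell is treated under $s=1$, and none is treated under $s=K$. Hence $\psi_\beta$ is effect-increasing. The first identity in (3) follows by telescoping.

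At least $h_j$ of the integers $1,\dots,K-1$ lie within distance $h_j$ of any $x\in[0,K]$, because $h_j\le K-1$. Also,
$$
\sum_te^{-|x-t|/h_j}\le\frac{2}{1-e^{-1/h_j}}\le4h_j.
$$
Therefore
$$
\frac1{2e}\le u_j(x)\le2e^\beta.\tag{S8}
$$
In particular, zero and all values of $\log u_j(x)$ lie in one interval of length at most $4\beta$.

By (S6) and (S8), throughout the cube $[1,e^\beta]^{K-1}$ of possible vectors $f$,
$$
\Big|\frac{\partial J_j(x)}{\partial f_t}\Big|\le4e\cdot\frac{e^{-|x-t|/h_j}}{2h_j},\qquad\Big|\frac{\partial\{h_j\log u_j(x)\}}{\partial f_t}\Big|\le e .
$$
The first bound integrates in $x$ to at most $4e$. The second is used at the two onsets $s=1$ and $s=K$. Each $f_t$ with $t\in A$ changes by at most $e^\beta$, so each bandwidth contributes at most $6e\cdot e^\beta|A|$ to the left side of (4). Since $6e<17$, this proves (4).

### S3.2 The second-moment inequality

Write $\langle F\rangle=K^{-1}\int_0^KF(x)\,dx$.

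**Lemma S1.** *For every row, $\sum_j\langle J_j^2\rangle\le18\beta$ and $\langle(\sum_jJ_j)^2\rangle\le380\beta$.*

*Proof.* Fix a lag $k\ge1$ and an index $j$ with $j+k\le n-1$. Write $h,u,J$ for the objects with index $j+k$, and $\tilde h,\tilde u,\tilde J$ for those with index $j$. Put
$$
\theta=\tilde h/h=4^{-k},\qquad w=\tilde u/u,\qquad\ell=\log w,\qquad g=w-1-\ell\ge0 .
$$
Comparing the two kernels gives $\theta w\le1$, so $\ell\le\Lambda:=k\log4$. By (S8), $|\ell|\le4\beta$. Since $w\ge2\log w$, we also have
$$
w\le2+2g.\tag{S9}
$$

Off the integers, $h^2u''=u$. At each $t\in\{1,\dots,K-1\}$, the function $h^2u'$ jumps by $-f_t$, whatever the bandwidth is. The jumps therefore cancel in $h^2u'-\tilde h^2\tilde u'$. It follows that
$$
V:=\frac{h^2u'-\tilde h^2\tilde u'}{hu}=J-\theta w\tilde J
$$
extends to a continuous, piecewise smooth function with $|V|\le2$. Off the integers,
$$
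hV'=1-w-VJ,\qquad h\ell'=\tilde J/\theta-J.\tag{S10}
$$

*Step 1: the squares.* The first identity in (S10) says that $VJ+g=-\ell-hV'$. By (S9), $|J\tilde J|\le1$ and $\theta\le1/4$,
$$
VJ+g\ \ge\ J^2-\theta(J^2+\tilde J^2)-2\theta g+g\ \ge\ \tfrac34J^2-\tfrac14\tilde J^2+\tfrac12g .
$$
Put $a_j=\langle J_j^2\rangle$, $E_j=\langle\log u_j\rangle$ and $G_{j,k}=\langle g\rangle$. Integration gives
$$
\tfrac34a_{j+k}-\tfrac14a_j+\tfrac12G_{j,k}\le E_{j+k}-E_j+4h_{j+k}/K.\tag{S11}
$$

Sum (S11) over $j$. The differences $E_{j+k}-E_j$ telescope along each residue class modulo $k$, so their sum is at most $4k\beta$. The last terms sum to at most $4$, because $\sum_jh_j\le\frac43K^{1/4}\le K$.

Let $a=\sum_{j=0}^{n-1}a_j$. The case $k=1$ gives $\frac34(a-a_0)-\frac14a\le4\beta+4$, and this also holds trivially if $n=1$. Since $a_0\le1\le\beta$, we obtain $a\le18\beta$, which is the first claim. For general $k$, the same sum gives
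$$
\sum_jG_{j,k}\le2(4k\beta+4+a/4)\le25k\beta.\tag{S12}
$$

*Step 2: the cross terms.* Apply (S10) to the product $V\ell$, and use $J\tilde J=V\tilde J+\theta w\tilde J^2$. This yields the identity
$$
J\tilde J=\theta\big\{h(V\ell)'+(w-1)\ell+(1+\ell)VJ+w\tilde J^2\big\}.\tag{S13}
$$
We bound the last three terms in the braces pointwise.

First, $(w-1)\ell\le(2+\Lambda)g$. For $\ell\ge0$, this follows from $(w-1)\ell=g\ell+\ell^2$ and $\ell^2\le2g$. For $\ell\le0$, consider $2(e^\ell-1-\ell)-(e^\ell-1)\ell$. It vanishes at zero and has derivative $e^\ell-1-\ell e^\ell\le0$, so it is nonnegative for $\ell\le0$.

Second, $\theta w|1+\ell|\le1+\Lambda$. For $\ell\ge-1$ this uses $\theta w\le1$, and for $\ell<-1$ it uses $w|\ell|\le1$. Since $VJ=J^2-\theta wJ\tilde J$,
$$
(1+\ell)VJ\le(1+\Lambda)(J^2+|J\tilde J|).
$$

Third, $w\tilde J^2\le2\tilde J^2+2g$ by (S9).

As $\Lambda\le1.4k$, the three terms add up to at most $6kg+4k(J^2+\tilde J^2)$. The function $V\ell$ is continuous, piecewise smooth and bounded in absolute value by $8\beta$, so $\langle h(V\ell)'\rangle\le16\beta h/K$.

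Integrate (S13), sum over $j$, and apply (S12) and $a\le18\beta$. The result is
$$
\sum_j\langle J_jJ_{j+k}\rangle\le4^{-k}(16+150k^2+144k)\,\beta .
$$
Over $k\ge1$, the series $\sum4^{-k}$, $\sum k^24^{-k}$ and $\sum k4^{-k}$ equal $1/3$, $20/27$ and $4/9$. The right sides therefore sum to less than $181\beta$. Hence
$$
\Big\langle\Big(\sum_jJ_j\Big)^2\Big\rangle\le18\beta+2\cdot181\beta=380\beta.\qquad\square
$$

We can now finish the proof of (3). By (S7), Jensen's inequality and Lemma S1, the onsets $2,\dots,K-1$ contribute at most $380\beta$ to $K^{-1}\sum_s\Psi(s;y)^2$. By (S8), both $|\Psi(1;y)|$ and $|\Psi(K;y)|$ are at most $4\beta\cdot\frac43K^{1/4}$. These two onsets contribute at most $57\beta^2/\sqrt K\le57\beta$, since $\beta\le\log K\le\sqrt K$. This completes the proof of Proposition 2. $\square$

### S3.3 Proof of Theorem 2

Fix a matrix $\mathbf y$ and a set $\mathcal A$ of at most $m$ cells. For each $\mathbf s$, let $\mathbf y(\mathbf s)$ be any matrix that agrees with $\mathbf y$ off $\mathcal A$. By (3) and Assumption 1,
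$$
\mathbb E\psi_\beta(\mathbf S,\mathbf y)=0,\qquad\operatorname{Var}\psi_\beta(\mathbf S,\mathbf y)\le900N\beta.\tag{S14}
$$
By (4) and the uniform marginals,
$$
\mathbb E\big|\psi_\beta\{\mathbf S,\mathbf y(\mathbf S)\}-\psi_\beta(\mathbf S,\mathbf y)\big|\le17e^\beta nm/K=17e^\beta Nnq.
$$
Chebyshev's and Markov's inequalities, each applied at $x/2$, give
$$
\mathbb P\big[\psi_\beta\{\mathbf S,\mathbf y(\mathbf S)\}\ge x\big]\le Q(x)\qquad\text{for all }x>0.\tag{S15}
$$

For the first claim, hold the data fixed. There is nothing to prove unless the observed statistic is positive. In that case, apply (S15) to the draw $\mathbf s'$, with $\mathbf y=\mathbf Y$, $\mathbf y(\mathbf s')=\mathbf Y^{\mathcal A}(\mathbf s')$ and $x=\psi_\beta(\mathbf S,\mathbf Y)$. Maximizing over $\mathcal A$ gives $p_m\le\widehat p_m$.

For the second claim, take a table in $\mathcal H_m^*$ with exceptional set $\mathcal A$. On the flippable cells, which are the only ones used by $\psi_\beta$, put $y_{it}=\min_{s'>t}Y_{it}(s')$. Off $\mathcal A$, every treated outcome is at most $y_{it}$ and every untreated outcome is at least $y_{it}$.

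Let $\mathbf y(\mathbf s)$ have entries $Y_{it}(s_i)$ on $\mathcal A$ and $y_{it}$ elsewhere. Because the statistic is effect-increasing, $\psi_\beta(\mathbf S,\mathbf Y)\le\psi_\beta\{\mathbf S,\mathbf y(\mathbf S)\}$.

The function $Q$ decreases continuously and strictly from $\infty$ to $0$, so $Q(x_\alpha)=\alpha$ for a unique $x_\alpha$. By (S15),
$$
\mathbb P(\widehat p_m\le\alpha)=\mathbb P\{\psi_\beta(\mathbf S,\mathbf Y)\ge x_\alpha\}\le\alpha.\qquad\square
$$

### S3.4 Proof of Theorem 3

Put $\kappa=\gamma/2000$ and $\Delta_0=Cr\le\Delta$. Note that $\beta=\max(1,\kappa L)$ lies in $[1,\log K]$.

Take a table in $\mathcal G_\Delta^*$, and set $y_{it}=\max_{s'>t}Y_{it}(s')\in[0,1-\Delta]$ on the flippable cells. Untreated outcomes are at most $y_{it}$, and treated outcomes are at least $y_{it}+\Delta_0$. By monotonicity,
$$
\psi_\beta(\mathbf S,\mathbf Y)\ge\psi_\beta(\mathbf S,\mathbf y)+\sum_i\Gamma_i,\qquad\Gamma_i=\Psi\{S_i;y_i+\Delta_0W(S_i)\}-\Psi(S_i;y_i)\ge0.\tag{S16}
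$$

*Step 1: the gain from the effect.* Put
$$
x_*=\frac{\kappa}{1000}\,Nn\min(\beta\Delta_0,1).
$$
We show that $\sum_i\Gamma_i\ge2x_*$ with probability at least $1-\gamma/2$ when $C$ is large.

Let $J_{ij}$ and $u_{ij}^\pm$ be the functions in (S6) for the row $y_i$. Suppose that $2\le S_i\le K-1$ and $x\in(S_i-1,S_i)$. Then $J_{ij}(x)=\tanh(\lambda/2)$, where $\lambda=\log\{u_{ij}^+(x)/u_{ij}^-(x)\}$. Adding $\Delta_0W(S_i)$ keeps the row in $[0,1]$, so it increases $\lambda$ by exactly $\beta\Delta_0$.

Suppose first that $\kappa\log K\ge1$, so that $\beta\le\kappa\log K\le6\kappa n$. Define
$$
\zeta_i=\sum_j\int_{S_i-1}^{S_i}\mathbb 1\{|J_{ij}(x)|>1/2\}\,dx .
$$
Where $|J_{ij}|\le1/2$, we have $|\lambda|\le\log3$. The derivative of $\tanh(\lambda/2)$ is at least $1/6$ for $|\lambda|\le1+\log3$. Therefore
$$
\Gamma_i\ge(n-\zeta_i)\min(\beta\Delta_0,1)/6.
$$
This also holds for $S_i\in\{1,K\}$, where $|J_{ij}|=1$ and $\zeta_i=n$.

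Lemma S1 gives $\mathbb E\zeta_i\le72\beta$, so
$$
\mathbb P\Big(\sum_i\zeta_i>Nn/2\Big)\le144\beta/n\le864\kappa\le\gamma/2 .
$$
Outside this event, $\sum_i\Gamma_i\ge Nn\min(\beta\Delta_0,1)/12\ge2x_*$.

Suppose next that $\kappa\log K<1$. Then $\beta=1$, $n\le1/\kappa$ and $N\ge\kappa C$. If $2\le S_i\le K-1$, both $u_{i0}^+$ and $u_{i0}^-$ lie in $[1/(2e),2e]$ on $(S_i-1,S_i)$, so $|\lambda|\le4$ at the bandwidth $h_0=1$. The derivative of $\tanh(\lambda/2)$ is at least $1/80$ for $|\lambda|\le5$. Every such unit therefore has $\Gamma_i\ge\Delta_0/80$.

By Assumption 1, the number of these units has mean at least $N/3$ and variance at most $N/2$. It falls below $N/6$ with probability at most $18/N\le18/(\kappa C)$, which is at most $\gamma/2$ for large $C$. Outside this event, $\sum_i\Gamma_i\ge N\Delta_0/480\ge2x_*$.

*Step 2: the size of $Q(x_*)$.* We have $n\ge(\log K)/6$, $\kappa L\le\beta\le\log K$, $\Delta_0\ge C/(\sqrt{NL}\log K)$ and $N\log K\ge C$. Hence
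$$
\frac{N\beta}{x_*^2}=\frac{10^6}{\kappa^2}\max\Big\{\frac1{Nn^2\beta\Delta_0^2},\ \frac\beta{Nn^2}\Big\}\le\frac{10^6}{\kappa^2}\max\Big\{\frac{36}{\kappa C^2},\ \frac{36}C\Big\}.
$$

For the second term of $Q$, we claim that $e^{L/2}q\le4r$. This is trivial if $q=0$. Otherwise put $z=q\sqrt N\log K$, so that $q/r\le\min(1,z\sqrt L)$ and $e^L\le e+1/z$. If $z\ge1$, then $e^{L/2}\le2$. If $z<1$, then $e^{L/2}z\sqrt L\le ze^L\le e+1$. The claim follows in both cases.

Since $e^\beta\le e\cdot e^{L/2}$ and $\min(\beta\Delta_0,1)\ge\Delta_0=Cr$, we obtain
$$
\frac{e^\beta Nnq}{x_*}\le\frac{1000}{\kappa}\cdot\frac{4e}{C}.
$$
Thus $Q(x_*)\le\min(\alpha,\gamma/2)$ once $C$ is large enough in terms of $\alpha$ and $\gamma$.

*Step 3: conclusion.* By (S14),
$$
\mathbb P\{\psi_\beta(\mathbf S,\mathbf y)\le-x_*\}\le900N\beta/x_*^2\le Q(x_*)\le\gamma/2.
$$
Together with (S16) and Step 1, this gives $\psi_\beta(\mathbf S,\mathbf Y)\ge x_*$ with probability at least $1-\gamma$. On that event, Theorem 2 yields $p_m\le\widehat p_m\le Q(x_*)\le\alpha$. $\square$
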